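\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{prop}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Mean Field Game with Delay: a Free Field Limit}
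\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equilibrium law in the linear-quadratic mean field game of inter-bank lending with a fixed repayment delay. Banks start with equal reserves and no loans, the delay $\tau$ tends to infinity, and the horizon is proportional to $\tau^2$. We roll time around a cylinder, one turn per maturity, and show that the borrowing rate of a bank converges to a two-dimensional Gaussian free field. Below an explicit volatility threshold, reserves averaged over one maturity and divided by their mean converge to the mass of a Gaussian multiplicative chaos, which tends to a Fr\'echet law far from both ends of the game. At and above the threshold they converge to zero. We also locate, up to bounded fluctuations, the lowest log-reserve over any initial fraction $\beta<1$ of the horizon. In the closed-loop equilibrium with $N$ players, the borrowing rate converges to a multiple of the same free field, sheared by $1/N$.
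\end{abstract}

\section{Introduction}

In the inter-bank game of Carmona, Fouque and Sun \cite{CFS}, each bank borrows or lends in order to keep its log-monetary reserve close to the average. Carmona, Fouque, Mousavi and Sun \cite{CFMS} added the obligation to repay every loan after a fixed time $\tau$. Fouque and Zhang \cite{FZ} studied the mean field limit, in which the state of a bank consists of its reserve and its past controls. They wrote a forward Kolmogorov equation for the law of this state, used the mean of that law to close the system, and solved the master equation in terms of a system of Riccati PDEs. Since then, open-loop equilibria of this model and its extensions have been expressed by operator formulas in \cite{ANV,NT}, and linear-quadratic master equations in Hilbert spaces have been treated in \cite{GR}. These works concern a fixed delay and a fixed horizon.

In this paper we ask what the equilibrium law looks like after many maturities. A bank covers each repayment by borrowing again, so a shock returns after $\tau$, $2\tau$, and so on. Its book of loans is a superposition of all these echoes. To our knowledge, the resulting law has not been studied.

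We answer the question for banks that start with equal reserves and no loans, when $\tau\to\infty$ and the horizon $T$ is proportional to $\tau^2$. The volatility $\sigma$ and the cost parameters $\e,c$ are fixed. If the time axis is wound around a cylinder, one turn per maturity, then the borrowing rate of a single bank converges to a two-dimensional Gaussian free field (Theorem \ref{thm:gff}). The log-reserve converges to a conjugate field, which is also logarithmically correlated.

This has two consequences for the population of banks. The first is governed by the parameter
\[
\kappa=\frac{\sigma^2}{4\pi\sqrt\e}.
\]
Average the reserve of a bank over one maturity and divide by the population mean. If $\kappa<1$, the ratio has a limit law whose moments are finite exactly below the order $1/\kappa$. In a second limit, far from both ends of the game, this law becomes the Fr\'echet law of index $1/\kappa$, with Gini coefficient $2^\kappa-1$. If $\kappa\ge1$, the ratio tends to zero in probability, so that a vanishing fraction of the banks holds almost all reserves (Theorem \ref{thm:reserves}). Without repayment the ratio tends to one for every $\kappa$. The second consequence is that the lowest log-reserve on $[0,\beta T]$, for $\beta<1$, is of order $-\log\tau$. We determine it up to bounded fluctuations (Theorem \ref{thm:default}). Without repayment its size is $O(\sqrt{\log\tau})$.

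The idea of reading a long delay as a space variable comes from physics; see Giacomelli and Politi \cite{GP} and, for equations with noise, Dahmen and Hinrichsen \cite{DH}. There the feedback is prescribed and the limiting equations are parabolic. Here banks anticipate their repayments, and the optimality conditions are a semi-discrete Cauchy--Riemann system. Our main estimate compares its solution with an explicit holomorphic function, without solving the Riccati PDEs. The proof combines primal and dual trial functions, an idea of Prager and Synge \cite{PS}, with a weighted energy estimate of Agmon type. The free field then appears as an integral of Poisson kernels against white noise, a representation used by Hedenmalm and Nieminen \cite{HN}. To pass from covariances to reserves and defaults we use theorems of Junnila and Saksman \cite{JS} and Acosta \cite{Ac}, and the formula of Fyodorov and Bouchaud \cite{FB} proved by Remy \cite{Re}.

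Section \ref{sec:game} recalls the model and expresses the equilibrium through the response to a single shock. Section \ref{sec:response} contains the main estimate, and Section \ref{sec:gff} the convergence to the free field. Reserves and defaults are treated in Section \ref{sec:reserves}. In Section \ref{sec:nash} we show that, in the closed-loop equilibrium with $N$ players, the free field is sheared by $1/N$. Section \ref{sec:conclusion} lists what remains open.

\section{The game with a long delay}\label{sec:game}

\subsection{The model}

The log-monetary reserve of a representative bank satisfies
\begin{equation}\label{dyn}
dX_t=(\alpha_t-\alpha_{t-\tau})\,dt+\sigma\,dW_t,\qquad X_0=0,\qquad \alpha_t=0\ \text{ for }t<0,
\end{equation}
where the borrowing rate $\alpha$ is progressively measurable and square integrable. Given a continuous function $m$, the bank minimizes
\begin{equation}\label{cost}
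\E\Big[\int_0^T\Big(\frac12\alpha_t^2+\frac\e2(m_t-X_t)^2\Big)dt+\frac c2(m_T-X_T)^2\Big],
\end{equation}
where $\sigma,\e>0$ and $c\ge0$. An equilibrium is a minimizer for which $m_t=\E X_t$. There is no common noise, so the law of $X$ is also the distribution of trajectories across the population. Set
\[
L=\sqrt\e\,\tau,\qquad R=\frac{T}{\sqrt\e\,\tau^2},\qquad \gamma=\sigma\e^{-1/4}.
\]
From now on we measure time in units of $\e^{-1/2}$, log-reserves in units of $\gamma$, and borrowing rates in units of $\gamma\sqrt\e$, and we write $c$ for $c/\sqrt\e$. The model is then \eqref{dyn}--\eqref{cost} with
\[
\sigma=\e=1,\qquad \tau=L,\qquad T=RL^2,
\]
and the monetary reserve is $e^{\gamma X_t}$. We let $L\to\infty$ with $R,c,\gamma$ fixed. All estimates are for $L$ large. Constants $C$ may depend on the fixed parameters, but not on $L$.

\subsection{Construction of the equilibrium}

For a horizon $H>0$, let $\cV$ be the space of $H^1$ functions on $(-\infty,H]$ that vanish on $(-\infty,0]$. Write
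\[
\nabla\phi(t)=\phi(t)-\phi(t-L),\qquad \omega=dt+c\,\delta_H\quad\text{on }[0,H].
\]
Let $U_H$ be the unique minimizer in $\cV$ of $\int_0^H (U')^2dt+\int(1+\nabla U)^2d\omega$, and set
\[
u_H=U_H',\qquad x_H=1+\nabla U_H.
\]
These are the optimal borrowing rate and the log-reserve after a unit shock at time $0$. Dropping the index $H$, the first order condition is
\begin{equation}\label{EL}
\int_0^Hu\,\phi'\,dt+\int x\,\nabla\phi\,d\omega=0,\qquad\phi\in\cV.
\end{equation}
Equivalently, for $0<t<H$,
\begin{equation}\label{dual}
u(t)=p(t+L)-p(t),\qquad p(t)=\int_{[t,H]}x\,d\omega,
\end{equation}
with $p=0$ on $(H,\infty)$. In particular,
\begin{equation}\label{CR}
u'(t)=x(t)-x(t+L),\qquad x'(t)=u(t)-u(t-L),\qquad 0<t<H-L.
\end{equation}
We write $u(0)$ for the right limit of $u$ at $0$.

\begin{prop}\label{prop:eq}
The equilibrium is unique. It has $m=0$ and
\begin{equation}\label{rep}
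\alpha_t=\int_0^tu_{T-s}(t-s)\,dW_s,\qquad X_t=\int_0^tx_{T-s}(t-s)\,dW_s.
\end{equation}
\end{prop}

\begin{proof}
The cost is strictly convex in $\alpha$, and its minimizer is characterized by
\[
\alpha_t=-\E\Big[\int_t^{(t+L)\wedge T}(X_r-m_r)\,dr+c\,(X_T-m_T)\one_{\{t+L>T\}}\,\Big|\,\mathcal F_t\Big].
\]
If $m=\E X$, taking expectations gives $\E\alpha=0$, hence $m=0$. The pair \eqref{rep} satisfies \eqref{dyn} by the stochastic Fubini theorem. For $r\ge t$ it has $\E[X_r|\mathcal F_t]=\int_0^tx_{T-s}(r-s)\,dW_s$, so the condition above with $m=0$ follows from \eqref{dual}.
\end{proof}

This is the equilibrium that \cite{FZ} gives in feedback form.

\section{The response to a shock}\label{sec:response}

\subsection{Rolling up time}

We write points of the cylinder $\mathbb C/\Z$ as $z=\theta+iy$, and put $\|z\|=\dist(z,\Z)$ and $\cC_r=\{0<y<r\}$. To a time $t$ we attach the point and the vertical segment
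\[
z_t=\frac tL+\frac{it}{L^2},\qquad I_t=\Big\{z_t+\frac{iv}L:\ 0\le v<1\Big\}.
\]
Since $z_{t+L}=z_t+1+i/L$, the segments $I_t$ partition the cylinder, and area corresponds to $dt/L^2$. Distances are measured by
\[
D(t)=1+L\|z_t\|=1+\sqrt{\dist(t,L\Z)^2+(t/L)^2}.
\]
One checks directly that
\begin{equation}\label{Dprop}
|D'|\le2,\qquad|\nabla D|\le1,\qquad \operatorname{Leb}\{D\le M\}\le CM^2,\qquad L\|z_t\|\ge D(t)/3\ \text{ for }t\ge1.
\end{equation}
Hence $\int_{\{D\ge M\}}D^{-q}\,dt\le C_qM^{2-q}$ for $q>2$ and $M\ge1$. Also $D\le CL$ on $[0,T]$.

In these coordinates, \eqref{CR} is a Cauchy--Riemann system for $-u+ix$, discrete in $y$. Its continuum counterpart is the function
\begin{equation}\label{f}
f_r(z)=\sum_{k\in\Z}\frac{e^{2\pi kr}}{\cosh2\pi kr}\,e^{2\pi ikz}
=i\cot\pi z-2i\sum_{k\ge1}\frac{e^{-2\pi kr}}{\cosh2\pi kr}\sin2\pi kz,\qquad 0<y<2r.
\end{equation}
The first expression shows that $f_r$ is real on the line $y=r$. The second extends it to $|y|<2r$, with simple poles at the integers, and shows that it is purely imaginary on the real axis. For $r$ in a compact subset of $(0,\infty)$ and $0\le y\le3r/2$,
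\begin{equation}\label{fbound}
|f_r(z)|\le C\|z\|^{-1},\qquad|f_r'(z)|\le C\|z\|^{-2},\qquad|\partial_rf_r(z)|\le C.
\end{equation}
We define the approximate response and the remainder by
\[
F_H(t)=\frac1Lf_{H/L^2}(z_t)\one_{\{t\ge1\}},\qquad\rho_H=-u_H+ix_H-F_H.
\]
By \eqref{Dprop} and \eqref{fbound}, $|F_H|\le C/D$ on $[0,H]$ when $H/L^2$ stays in such a compact set.

\subsection{The main estimate}

\begin{prop}\label{prop:main}
Let $0<a<R$. There are $\delta\in(0,1)$ and $C$, depending only on $a,R,c$, such that for $aL^2\le H\le RL^2$,
\begin{align}
&\int_0^HD^{4\delta}|\rho_H|^2\,dt\le C,\label{L2}\\
&|\rho_H(t)|\le CD(t)^{-1-\delta}\qquad\text{for }0\le t\le H-aL^2.\label{pointwise}
\end{align}
\end{prop}

\begin{proof}
We drop the index $H$ and put $r=H/L^2$.

\medskip\noindent\emph{Step 1: two trial pairs.}
Let $\Phi$ be the primitive of $f_r$ in the strip $0<y<2r$ of $\mathbb C$ such that $\Re\Phi=1$ on the real interval $(0,1)$ and $\Im\Phi=0$ on the line $y=r$. By \eqref{f}, $\Phi(z+1)=\Phi(z)+1$. Near an integer $j$, the function $\Phi-\frac i\pi\log(z-j)$ is bounded, and hence so is $\Re\Phi$. For $1\le t\le H$ set
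\[
\hat U(t)=-\Re\Phi(z_t),\qquad\check p(t)=-\Im\Phi(z_t).
\]
Extend both continuously: $\hat U$ is linear on $[0,1]$ and zero for $t\le0$, while $\check p$ is constant on $[0,1]$ and zero for $t\ge H$. On $[0,H]$ define
\[
\hat u=\hat U',\quad\hat x=1+\nabla\hat U,\qquad\check u(t)=\check p(t+L)-\check p(t),\quad\check x=-\check p'.
\]
Since $\check p(H)=0$, integration by parts gives
\begin{equation}\label{dualfeas}
\int_0^H(\check u\,\phi'+\check x\,\nabla\phi)\,dt=0,\qquad\phi\in\cV.
\end{equation}
With $\mathcal B=[0,L+1]\cup[H-L,H]$, we claim that
\begin{equation}\label{mismatch}
|-\hat u+i\hat x-F|+|-\check u+i\check x-F|\le C\big(D^{-2}+D^{-1}\one_{\mathcal B}\big).
\end{equation}
For $t\ge1$ we have $\frac d{dt}\Phi(z_t)=(1+i/L)F(t)$, and $|F|/L\le CD^{-2}$. This gives the bound for $\hat u$ and $\check x$. By Taylor's formula and \eqref{fbound},
\begin{align*}
\hat x(t)&=-\Re\big[\Phi(z_t)-\Phi(z_t-i/L)\big]=\Im F(t)+O(D^{-2}),&&L+1\le t\le H,\\
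\check u(t)&=-\Im\big[\Phi(z_t+i/L)-\Phi(z_t)\big]=-\Re F(t)+O(D^{-2}),&&1\le t\le H-L.
\end{align*}
In the remaining cases $t\in\mathcal B$, and it suffices to bound the trial function by $C/D$. For $1\le t\le L-1$ we have $\hat x(t)=\Re[\Phi(t/L)-\Phi(z_t)]$. Integrating $f_r$ vertically gives $|\hat x|\le C/\dist(t,L\Z)\le C/D$. For $t\ge H-L$, the point $z_t$ is within $1/L$ of the line $y=r$, so $|\check u|=|\Im\Phi(z_t)|\le C/L$. Finally, on $[0,1]\cup[L-1,L+1]$, the function $D$ and all four trial functions are bounded. For $\check u$ on $[0,1]$ this follows from the bounds on $\check u(1)$ and on $\check p'$ in $[L,L+1]$. This proves \eqref{mismatch}.

The right side of \eqref{mismatch} is bounded in $L^2(D^{1/2}dt)$. Indeed $\int D^{-7/2}dt\le C$, and $\int_{\mathcal B}D^{-3/2}dt\le C$ because $D\ge1+\dist(t,L\Z)$.

\medskip\noindent\emph{Step 2: the weighted estimate.}
Let
\[
\cE(\phi,\psi)=\int_0^H\phi'\psi'\,dt+\int\nabla\phi\,\nabla\psi\,d\omega,\qquad V=U-\hat U\in\cV.
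\]
By \eqref{EL} and \eqref{dualfeas},
\[
\cE(V,\phi)=\int_0^H\big[(\check u-\hat u)\phi'+(\check x-\hat x)\nabla\phi\big]dt-c\,\hat x(H)\nabla\phi(H).
\]
Since $\hat x(H)=O(1/L)$, Step 1 yields
\begin{equation}\label{residual}
\cE(V,\phi)^2\le C\int_0^HD^{-1/2}(\phi')^2dt+C\int D^{-1/2}(\nabla\phi)^2d\omega,\qquad\phi\in\cV.
\end{equation}
For $0\le s<L$ we have $\phi(s+nL)=\sum_{j=0}^n\nabla\phi(s+jL)$ and $D(s+nL)\ge n+1$. Hardy's inequality for sequences, integrated in $s$, therefore gives
\begin{equation}\label{hardy}
\int_0^H\frac{\phi(t)^2+\phi(t-L)^2}{D(t)^2}\,dt\le C\int_0^H(\nabla\phi)^2dt.
\end{equation}
Moreover $\sup\phi^2\le H\int(\phi')^2dt$ and $D(H)^2\ge aH$. Hence the left side of \eqref{hardy}, with $d\omega$ in place of $dt$, is at most $C\cE(\phi,\phi)$. For every Lipschitz function $g$ and every $V\in\cV$, expanding the squares shows that
\begin{equation}\label{agmon}
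\cE(gV,gV)=\cE(V,g^2V)+\int_0^H(g')^2V^2dt+\int(\nabla g)^2\,V(t)V(t-L)\,d\omega.
\end{equation}

Take $g=D^{2\delta}$ with $0<\delta\le1/8$, and put $\psi=gV$. By \eqref{Dprop}, $g(t-L)/g(t)\in[1/2,2]$ and $|g'|+|\nabla g|\le C\delta g/D$, with $C$ independent of $\delta$. By Hardy's inequality, the last two terms of \eqref{agmon} are at most $C\delta^2\cE(\psi,\psi)$. Also
\[
|(g\psi)'|\le Cg\Big(|\psi'|+\frac{|\psi|}D\Big),\qquad|\nabla(g\psi)|\le Cg\Big(|\nabla\psi|+\frac{|\psi(t-L)|}D\Big).
\]
As $g^2\le D^{1/2}$, \eqref{residual} gives $|\cE(V,g\psi)|\le C\cE(\psi,\psi)^{1/2}$. Choosing $\delta$ small, we obtain $\cE(\psi,\psi)\le C$. It follows from \eqref{hardy} that
\[
gV'=\psi'-g'V\qquad\text{and}\qquad g\nabla V=\nabla\psi-V(t-L)\nabla g
\]
are bounded in $L^2(0,H)$. Since $\rho=-V'+i\nabla V+(-\hat u+i\hat x-F)$, this proves \eqref{L2}.

\medskip\noindent\emph{Step 3: the pointwise estimate.}
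By \eqref{L2}, $u$ and $x$ are bounded in $L^2$ on every unit interval. By \eqref{CR} they are then bounded in $H^1$ on every unit interval of $[0,H-L]$, hence bounded there. So it suffices to prove \eqref{pointwise} at points $t_0$ where $D_0=D(t_0)$ exceeds a large constant.

Let $\ell=\lfloor bD_0\rfloor$, where $b>0$ is a small constant, and consider the box of times
\[
t=t_0+s+nL,\qquad|s|\le\ell,\quad n\in\Z,\quad|n|\le\ell.
\]
Since $D_0\le CL$, we can choose $b$ so that these times are distinct, are less than $H-2L$, and satisfy $D_0/2\le D(t)\le2D_0$. Call a function of $(s,n)$ harmonic if it satisfies \eqref{harm} in the Appendix.

If $t_0/L\ge D_0/3$, all times in the box exceed $2L$, and \eqref{CR} shows that $u$ and $x$ are harmonic in the box. Otherwise $\dist(t_0,L\Z)\ge D_0/3$. In that case let $s_0\in(0,L)$ be the residue of $t_0$ modulo $L$, so that $0<s_0+s<L$, and put
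\[
w(s,j)=U(s_0+s+jL)+j+1,\qquad j\ge-1.
\]
Then $w(s,-1)=0$. For $j\ge0$ we have $\partial_sw=u$ and $w(s,j)-w(s,j-1)=x$, and $w$ is harmonic by \eqref{CR}. Its odd extension across the row $j=-1$ is harmonic on every row. Taking the derivative and the difference of this extension, we extend $u$ and $x$ harmonically from the positive times to the whole box. Up to sign, the new values are zero or repeat values taken at positive times of the box.

In both cases $u$ and $x$ have $L^2$ norm at most $C$ on the box, by \eqref{L2} and $|F|\le C/D$. Lemma \ref{lem:interior} shows that they are $CD_0^{-2}$-Lipschitz in $(s,n)$ for $0\le s,n\le\ell/2$. By \eqref{fbound} the same holds for $F$, and hence for $\rho$. Average $\rho$ over $0\le s<M$ and $0\le n<M$, where $M=\lceil D_0^{1-\delta}\rceil\le\ell/2$. The Cauchy--Schwarz inequality and \eqref{L2} give
\[
|\rho(t_0)|\le CM^{-1}D_0^{-2\delta}+CMD_0^{-2}\le CD_0^{-1-\delta}.\qedhere
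\]
\end{proof}

\section{The free field}\label{sec:gff}

\subsection{The limiting fields}

\begin{Definition}
Let $\xi$ be a real white noise on the cylinder, and let
\[
\Pi_z(\zeta)=f_{R-\Im\zeta}(z-\zeta)\one_{\{0<\Im\zeta<\Im z\}}.
\]
The real Gaussian random distributions $h$ and $h^*$ on $\cC_R$ are defined by
\[
-h(z)+ih^*(z)=\int\Pi_z(\zeta)\,\xi(d\zeta),
\]
where both sides are integrated against a compactly supported test function of $z$.
\end{Definition}

Their covariances are explicit. Put $b=2\pi|k|$ and $\eta=\Im\zeta$. By \eqref{f}, the $k$-th Fourier coefficients of $\Re\Pi_z$ and $\Im\Pi_z$ in the variable $\Re(z-\zeta)$ are, for $0<\eta<y$,
\begin{equation}\label{modes}
\frac{\cosh b(R-y)}{\cosh b(R-\eta)}\qquad\text{and}\qquad-i\operatorname{sgn}(k)\,\frac{\sinh b(R-y)}{\cosh b(R-\eta)}.
\end{equation}
Parseval's formula and integration in $\eta$ show that $h$ and $h^*$ have the covariances
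\begin{align*}
G(z,z')&=\sum_{k\in\Z}g_k(y,y')\,e^{2\pi ik(\theta-\theta')},\\
K(z,z')&=\sum_{k\ne0}\tanh b(R-y)\,\tanh b(R-y')\,g_k(y,y')\,e^{2\pi ik(\theta-\theta')},
\end{align*}
where
\[
g_0=y\wedge y',\qquad g_k=\frac{\sinh b(y\wedge y')\,\cosh b(R-y\vee y')}{b\cosh bR}.
\]
Thus $G$ is the Green function of $-\Delta$ on $\cC_R$, with the Dirichlet condition at $y=0$ and the Neumann condition at $y=R$. In other words, \emph{$h$ is the Gaussian free field} with these boundary conditions.

For $y,y'\in[a,R-a]$ and $k\ne0$, the $k$-th coefficient in either series equals $\frac1{2b}e^{-b|y-y'|}(1+O(e^{-2ba}))$, with an absolute implied constant. Therefore
\begin{equation}\label{logK}
K(z,z')=-\frac1{2\pi}\log\big|1-e^{2\pi i(\theta-\theta')-2\pi|y-y'|}\big|+K_0(z,z'),\qquad|K_0|\le C_0\sum_{k\ge1}\frac{e^{-4\pi ka}}k,
\end{equation}
where $K_0$ is continuous and $C_0$ is absolute. The function $G-y\wedge y'$ has the same form.

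\subsection{Convergence of the equilibrium}

We compare $\Pi_z$ with the kernel defined by
\[
\Pi^L_t(\zeta)=L\,(-u_{T-s}+ix_{T-s})(t-s)\quad\text{for }\zeta\in I_s,\ 0<s<t,
\]
and by zero elsewhere. Let $B_z$ be the union of the two bands $|\Im\zeta|\le4/L$ and $|\Im(\zeta-z)|\le4/L$.

\begin{Lemma}\label{lem:kernel}
Let $0<a<R$, $0\le t\le(R-a)L^2$ and $\|z-z_t\|\le1/L$. Then
\begin{align*}
|\Pi^L_t(\zeta)|+|\Pi_z(\zeta)|&\le C\|z-\zeta\|^{-1}&&\text{for all }\zeta,\\
|\Pi^L_t(\zeta)-\Pi_z(\zeta)|&\le CL^{-\delta}\|z-\zeta\|^{-1-\delta}&&\text{for }\zeta\notin B_z.
\end{align*}
\end{Lemma}

\begin{proof}
For $\zeta\in I_s$ we have $L\|z-\zeta\|\le2D(t-s)$. Proposition \ref{prop:main} applies with $H=T-s$ at the time $t-s$, because $H-(t-s)\ge aL^2$. Together with \eqref{fbound}, it gives the first bound. Outside $B_z$, either both kernels vanish, or $s>0$, $t-s\ge1$ and
\[
\Pi^L_t(\zeta)-\Pi_z(\zeta)=f_{R-s/L^2}(z_t-z_s)-f_{R-\Im\zeta}(z-\zeta)+L\rho_{T-s}(t-s).
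\]
The two indices of $f$, and its two arguments, differ by at most $2/L$, while $\|z-\zeta\|\ge4/L$. By \eqref{fbound} the difference of the first two terms is at most $CL^{-1}\|z-\zeta\|^{-2}$, which is within the stated bound. The last term is controlled by \eqref{pointwise}.
\end{proof}

\begin{Theorem}\label{thm:gff}
Let $(\alpha,X)$ be the equilibrium of Proposition \ref{prop:eq}, with $T=RL^2$.
\begin{enumerate}
\item[(i)] For all continuous $\varphi,\psi$ with compact support in $\cC_R$, as $L\to\infty$,
\[
\Big(\frac1{L^2}\int_0^T\alpha_t\,\varphi(z_t)\,dt,\ \frac1{L^2}\int_0^TX_t\,\psi(z_t)\,dt\Big)\longrightarrow\big(\langle h,\varphi\rangle,\langle h^*,\psi\rangle\big)\quad\text{in law}.
\]
\item[(ii)] Let $0<a<R/2$. Uniformly for $t,t'\in[aL^2,(R-a)L^2]$, both $\E[\alpha_t\alpha_{t'}]$ and $\E[X_tX_{t'}]$ are equal to
\begin{equation}\label{logcov}
\frac1{2\pi}\log\frac L{D(t-t')}+O(1).
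\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $(t,z)$ and $(t',z')$ be as in Lemma \ref{lem:kernel}, with $z\ne z'$. We first show that
\begin{equation}\label{coverr}
\big|\E[X_tX_{t'}]-K(z,z')\big|\le C\big(L\|z-z'\|\big)^{-\delta}.
\end{equation}
By \eqref{rep} and It\^o's isometry, $\E[X_tX_{t'}]=\int\Im\Pi^L_t\,\Im\Pi^L_{t'}\,d\zeta$, whereas $K(z,z')=\int\Im\Pi_z\,\Im\Pi_{z'}\,d\zeta$. Outside $B_z\cup B_{z'}$ we use Lemma \ref{lem:kernel} and the elementary inequality
\[
\int_{\cC_R}\|z-\zeta\|^{-1-\delta}\|z'-\zeta\|^{-1}d\zeta\le C\|z-z'\|^{-\delta}.
\]
Inside the bands, since one of the two distances is at least $\|z-z'\|/2$, both integrands are bounded by
\[
C\|z-\zeta\|^{-1}\|z'-\zeta\|^{-1}\le C\|z-z'\|^{-\delta}\big(\|z-\zeta\|^{\delta-2}+\|z'-\zeta\|^{\delta-2}\big).
\]
The integral of $\|z-\zeta\|^{\delta-2}$ over any horizontal band of width $8/L$ is at most $CL^{-\delta}$. This proves \eqref{coverr}. The same argument applies to $\E[\alpha_t\alpha_{t'}]$ and $\E[\alpha_tX_{t'}]$ with their respective limits.

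For (i), take $z\in I_t$ and $z'\in I_{t'}$, and integrate these bounds over $z,z'$. The limiting covariances and the function $\|z-z'\|^{-\delta}$ are locally integrable, and the test functions are uniformly continuous. Hence the covariance matrix of the centered Gaussian vector in (i) converges to the required one.

For (ii), use \eqref{coverr} and \eqref{logK} with $z=z_t$. Take $z'=z_{t'}$ if $\|z_t-z_{t'}\|\ge1/(2L)$, and $z'=z_{t'}+1/L$ otherwise. In both cases $L\|z-z'\|$ is at least $1/2$ and comparable to $D(t-t')$.
\end{proof}

\begin{Remark}
By \eqref{logcov}, the expected running cost at these times is $\frac1{2\pi}\log L+O(1)$. The divergence is caused by repayment on a single date. Suppose that each loan were instead repaid evenly over a time $2L$, which has the same mean maturity. The control that produces $dX_t=-X_tdt+dW_t$ would be $\alpha_t=-X_t-\int_0^tn(t-s)X_s\,ds$, where $n\le C/L$ is the renewal density of the uniform law on $[0,2L]$. Its variance is at most $C(1+t/L^2)$. The optimal cost per unit of time would therefore stay bounded.
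\end{Remark}

\section{Reserves and defaults}\label{sec:reserves}

\subsection{The distribution of reserves}

Fix $0<y<R$. The average monetary reserve of a bank over the maturity that starts at time $yL^2$ is
\[
A_L=\frac1L\int_{yL^2}^{yL^2+L}e^{\gamma X_t}\,dt.
\]
The parameter of the Introduction is $\kappa=\gamma^2/4\pi$. We use the following known results.

\begin{enumerate}
\item[(F1)] Let $Y$ be a centered Gaussian field on $\mathbb R/\Z$ whose covariance is $-2\kappa\log|e^{2\pi iv}-e^{2\pi iv'}|$ plus a continuous function. Let $\tilde Y_L$ be its convolution with a smooth mollifier at scale $1/L$. The measures $\exp(\tilde Y_L-\frac12\E\tilde Y_L^2)\,dv$ converge in probability to a non-atomic measure, the multiplicative chaos of $Y$. It is zero if $\kappa\ge1$. If $\kappa<1$, its total mass has mean one, and has a finite moment of order $q>0$ if and only if $q<1/\kappa$. See \cite{Be,RV}.
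\item[(F2)] If the continuous function in (F1) is zero and $\kappa<1$, the total mass has the law of $\mathbf e^{-\kappa}/\Gamma(1-\kappa)$, where $\mathbf e$ is exponential with mean one \cite[Theorem 1.1]{Re}.
\item[(F3)] Let $Y_n,\tilde Y_n$ be centered Gaussian fields on a compact interval, each H\"older continuous in mean square. Suppose that the difference of their covariances is uniformly bounded, and tends to zero uniformly on $\{|v-v'|>b\}$ for every $b>0$. If $\exp(\tilde Y_n-\frac12\E\tilde Y_n^2)\,dv$ converges in law to a non-atomic measure, then $\exp(Y_n-\frac12\E Y_n^2)\,dv$ converges in law to the same measure \cite[Theorem 1.1]{JS}.
\end{enumerate}

The bounded term in \eqref{logcov} affects $e^{\gamma X_t}$ at leading order. We therefore need to know that the variance is asymptotically constant over one maturity.

\begin{Lemma}\label{lem:var}
We have $\E X_t^2-\E X_{t'}^2\to0$, uniformly for $t,t'\in[yL^2,yL^2+L]$.
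\end{Lemma}

\begin{proof}
Fix $0<a<\min(y,R-y)$ and let $t'\le t$. For $0\le v\le t'$ put $H=T-t+v$ and $H'=T-t'+v$. By \eqref{rep} and \eqref{pointwise},
\[
\E X_t^2-\E X_{t'}^2=\int_0^{t'}\big(x_H(v)^2-x_{H'}(v)^2\big)dv+O(1/L).
\]
Since $|F_H-F_{H'}|\le CL^{-2}$ by \eqref{fbound}, the integrand is $O(D(v)^{-2-\delta})$. The set $\{D>M\}$ thus contributes $O(M^{-\delta})$, and its complement has measure at most $CM^2$. It remains to show that $x_H(v)-x_{H'}(v)\to0$ uniformly on $\{D\le M\}$, for fixed $M$.

Let $V=U_H-U_{H'}$ on $(-\infty,H]$. By \eqref{L2}, $\nabla V=x_H-x_{H'}$ is bounded in $L^2(0,H)$. Let $g$ equal $1$ where $D\le L^{1/4}$, equal $0$ where $D\ge L^{1/2}$, and be affine in $\log D$ in between. Then $|g'|+|\nabla g|\le C/(D\log L)$, and $g$ vanishes after time $L^{3/2}$. Using $g^2V$ in \eqref{EL} for both horizons gives $\cE(V,g^2V)=0$. By \eqref{agmon} and \eqref{hardy},
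\[
\cE(gV,gV)\le C(\log L)^{-2}.
\]
If $D(v)\le M$, then $g=1$ on $[v,v+1]$ and on $[v-L,v+1-L]$. Hence the norm of $\nabla V$ in $H^1(v,v+1)$ is at most $C/\log L$, and so is $|\nabla V(v)|$.
\end{proof}

\begin{Theorem}\label{thm:reserves}
Fix $0<y<R$ and let $L\to\infty$.
\begin{enumerate}
\item[(i)] If $\kappa<1$, then $A_L/\E A_L$ converges in law to the total mass $M_{y,R}$ of the multiplicative chaos with covariance $\gamma^2K(v+iy,v'+iy)$. We have $\E M_{y,R}=1$ and, for $q>0$, $\E M_{y,R}^q<\infty$ if and only if $q<1/\kappa$.
\item[(ii)] If $\kappa<1$, then in the further limit $\min(y,R-y)\to\infty$,
\[
\P(M_{y,R}\le w)\longrightarrow\exp\Big(-\big(\Gamma(1-\kappa)\,w\big)^{-1/\kappa}\Big),\qquad w>0.
\]
\item[(iii)] If $\kappa\ge1$, then $A_L/\E A_L\to0$ in probability.
\end{enumerate}
\end{Theorem}

\begin{proof}
Put $Y_L(v)=\gamma X_{yL^2+Lv}$ for $0\le v\le1$. By Lemma \ref{lem:var},
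\[
\frac{A_L}{\E A_L}=\int_0^1(1+o(1))\exp\Big(Y_L(v)-\frac12\E Y_L(v)^2\Big)dv,
\]
where $o(1)$ is deterministic and uniform in $v$. Let $Y$ have covariance $\gamma^2K(v+iy,v'+iy)$. By \eqref{logK} it is of the type in (F1). The covariance of $\tilde Y_L$ equals
\[
-2\kappa\log\big(\|v-v'\|+1/L\big)+O(1),
\]
and it converges to that of $Y$ uniformly where $\|v-v'\|$ is bounded below. The covariance of $Y_L$ has the same two properties. The first is \eqref{logcov}. The second follows from \eqref{coverr}, because $z_{yL^2+Lv}$ is within $1/L$ of $yL+v+iy$ and $K$ is invariant under rotations of the cylinder.

We can therefore apply (F3) on $[0,1-b]$, for any $b\in(0,1)$. The omitted interval has expected mass $b$ before the limit, and at most $b$ in the limit. Letting $b\to0$ and using (F1) proves (i) and (iii).

For (ii), let $M_\infty$ be the mass in (F2). By \eqref{logK}, the covariances that define $M_{y,R}$ and $M_\infty$ differ by at most a number $\eta$ which tends to zero. Let $\mathcal N$ be an independent standard normal variable. Kahane's convexity inequality \cite{RV} gives, for $q>0$,
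\[
\E e^{-qM_{y,R}}\le\E\exp\big(-q\,e^{\sqrt\eta\mathcal N-\eta/2}M_\infty\big)\le\E e^{-qM_\infty}+q\,\E\big|e^{\sqrt\eta\mathcal N-\eta/2}-1\big|.
\]
The same holds with the two masses exchanged. So the Laplace transforms converge, and (F2) gives the result.
\end{proof}

The Gini coefficient of a positive random variable $A$ is $\E|A-A'|/(2\E A)$, where $A'$ is an independent copy of $A$.

\begin{Corollary}
As $L\to\infty$ and then $\min(y,R-y)\to\infty$, the Gini coefficient of $A_L$ converges to $2^{\min(\kappa,1)}-1$.
\end{Corollary}

\begin{proof}
If $\E A=1$, the coefficient is $1-\E\min(A,A')$, and $\P(\min(A,A')>w)\le w^{-2}$. The minima are thus uniformly integrable, and we may pass to both limits in Theorem \ref{thm:reserves}. For $\kappa\ge1$ the result is $1$. For $\kappa<1$, the maximum of two independent copies of $M_\infty$ has the law of $2^\kappa M_\infty$, so their minimum has mean $2-2^\kappa$.
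\end{proof}

\subsection{Defaults}

As in \cite{CFS}, a bank defaults when its log-reserve reaches a given negative level. The fraction of banks in default is then determined by the law of the running minimum of $X$. Set
\[
\mu_L=\sqrt{\frac2\pi}\Big(\log L-\frac38\log\log L\Big).
\]

\begin{Theorem}\label{thm:default}
For every $0<\beta<1$ there is $C$ such that, for $L$ large and all $q\ge0$,
\[
\P\Big(\Big|\min_{0\le t\le\beta T}X_t+\mu_L\Big|\ge q\Big)\le Ce^{-q/C}.
\]
\end{Theorem}

In the original units, the fraction of banks that default by time $\beta T$ therefore passes from near zero to near one as the default level crosses a bounded window around $-\gamma\mu_L$.

\begin{proof}
We use \cite[Theorem 1.1]{Ac} in dimension two. It concerns centered Gaussian fields $Y_L$ on $[0,1]^2$ such that
\begin{align*}
&\E[Y_L(w)Y_L(w')]=-\log\max(|w-w'|,1/L)+O(1),\\
&\E(Y_L(w)-Y_L(w'))^2\le CL|w-w'|\quad\text{for }|w-w'|\le1/L.
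\end{align*}
Its conclusion is that $\P(|\max Y_L-2\log L+\frac34\log\log L|\ge q)\le Ce^{-q/C}$.

Fix $a,b>0$ and put $M=\lceil bL\rceil$. Call a patch a set of times
\[
t_0+nL+vL/2,\qquad0\le v\le1,\quad n=0,\dots,M,
\]
contained in $[2aL^2,(R-2a)L^2]$. Define $Y_L(v,n/M)=-\sqrt{2\pi}\,X_{t_0+nL+vL/2}$, and interpolate linearly in the second variable. This does not change the maximum. For two times in the patch, $D(t-t')$ is comparable to $1+L|v-v'|+|n-n'|$, so the first condition follows from \eqref{logcov}. Since $D(0)=1$ and $D(L)=2$, \eqref{logcov} also gives
\[
\E(\alpha_t-\alpha_{t-L})^2+\E(X_t-X_{t-L})^2\le C.
\]
By \eqref{dyn}, $\E(X_t-X_{t'})^2\le C|t-t'|$ for $|t-t'|\le1$. These two bounds give the second condition. Hence the estimate of the theorem holds for the minimum over a patch.

The interval $[0,\beta T]$ contains a patch for suitable $a,b$. This bounds the probability that the minimum is at least $-\mu_L+q$.

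For the other tail, extend $W$ to negative times and put
\[
\tilde X_t=X_t+\int_{-L^2}^0x_{T-s}(t-s)\,dW_s,\qquad t\ge0.
\]
By \eqref{rep}, this is the equilibrium of the game that starts at time $-L^2$, whose parameter is $R+1$. For that game, $[0,\beta T]$ is covered by two patches, so the desired tail bound holds for $\tilde X$. The process $\tilde X-X$ is symmetric and independent of $X$. Given $X$, it is nonpositive with probability at least $1/2$ at the first time at which $X$ attains its minimum on $[0,\beta T]$. Therefore
\[
\P\Big(\min_{[0,\beta T]}X\le-\mu_L-q\Big)\le2\,\P\Big(\min_{[0,\beta T]}\tilde X\le-\mu_L-q\Big)\le Ce^{-q/C}.\qedhere
\]
\end{proof}

\begin{Remark}
If the term $\alpha_{t-\tau}$ is removed from \eqref{dyn}, the response to a shock is
\[
x_H(t)=\frac{\cosh(H-t)+c\sinh(H-t)}{\cosh H+c\sinh H}\le2e^{-t}.
\]
The variances of $X_t$ and $\alpha_t$ are then bounded, and covariances decay exponentially. Hence $A_L/\E A_L\to1$ in mean square for every $\kappa$. A union bound over unit intervals gives $\E\max_{[0,T]}|X|=O(\sqrt{\log L})$.
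\end{Remark}

\section{Convergence of the Nash equilibrium}\label{sec:nash}

We now fix $N\ge2$ and consider the closed-loop Nash equilibrium of \cite{CFMS}, as recalled in \cite[Section 2.2]{FZ}. All banks start from zero with no loans. The strategies are given by functions $E_0,E_1,E_2$ solving a Riccati system. Multiplying these functions by $1-N^{-2}$ turns that system into the one of the mean field game \cite[Section 3]{FZ}, with parameters
\[
\e_N=(1-N^{-2})\e,\qquad c_N=(1-N^{-2})c
\]
in the original units. The strategies carry a factor $1-1/N$. Hence bank $j$ uses $N/(N+1)$ times the optimal mean field feedback for $(\e_N,c_N)$, applied to the difference between its state and the empirical mean. In this section, the units and the numbers $L,R$ of Section \ref{sec:game} are those built on $(\e_N,c_N)$.

\begin{Theorem}\label{thm:nash}
Let $\alpha^j$ be the borrowing rate of bank $j$ in this equilibrium, and define the sheared field $h_N(\theta+iy)=h(\theta-y/N+iy)$. For every continuous $\varphi$ with compact support in $\cC_R$, as $L\to\infty$ with $N$ fixed,
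\[
\frac1{L^2}\int_0^T\alpha^j_t\,\varphi(z_t)\,dt\longrightarrow\sqrt{1-\frac1N}\ \langle h_N,\varphi\rangle\quad\text{in law}.
\]
\end{Theorem}

The proof needs the limit of the immediate response to a shock, which is called the rate of liquidity in \cite{CFMS}.

\begin{Lemma}\label{lem:liq}
For $0<a<R$, we have $-u_H(0)=1+O(1/L)$ uniformly for $aL^2\le H\le RL^2$.
\end{Lemma}

\begin{proof}
By \eqref{CR}, the quantity
\[
u(t)^2-x(t)^2+2\int_{(t-L)^+}^tu(s)\,x(s+L)\,ds
\]
is constant on $[0,H-L)$. At $t=0$ it equals $u(0)^2-1$. At $t=aL^2/2$ it is $O(1/L)$, by Proposition \ref{prop:main} with $a/4$ in place of $a$.

To find the sign of $u(0)$, consider the strictly convex functional
\[
\int_0^H\big[(q')^2+(q(t)-q(t+L))^2\big]dt+\frac{q(H)^2}c-2q(0)
\]
of $q\in H^1(0,H)$, extended by zero after $H$. If $c=0$, we omit the term $q(H)^2/c$ and impose $q(H)=0$. By \eqref{dual} and $x'=\nabla u$, its first variation vanishes at $p$. So $p$ is its unique minimizer, and the minimum is $-p(0)\le0$. Replacing $p$ by $\min(p,p(0))$ does not increase the functional. Hence $p\le p(0)$, and $u(0)=p(L)-p(0)\le0$.
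\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nash}]
\emph{Step 1: an exact formula.}
Along a path $X_t=B_t+\int_{(t-L)^+}^t\alpha_s\,ds$, the optimal mean field feedback has the form $-\lambda(t)B_t-(Q\alpha)(t)$. Here $\lambda(t)=-u_{T-t}(0)$, and $Q$ is a Volterra operator with a bounded kernel. Let $J=(I+Q)^{-1}$. For $B=0$, differentiating the quadratic part of the value function along the path gives the usual completion of the square,
\[
\int_0^T(\alpha+Q\alpha)^2dt=\int_0^T(\alpha^2+X^2)\,dt+cX_T^2.
\]
Therefore $\|J\|\le1$ on $L^2(0,T)$. For $B=\one_{[s,T]}$ the feedback produces the optimal response to a shock at time $s$, so $-J(\lambda\one_{[s,T]})=u_{T-s}(\cdot-s)$. By linearity, for smooth $\phi$ with $\phi(0)=0$,
\begin{equation}\label{JS}
J(\lambda\phi)=S(L\phi'),\qquad\text{where}\quad S\psi(t)=-\frac1L\int_0^tu_{T-s}(t-s)\psi(s)\,ds.
\end{equation}

In the Nash equilibrium the controls sum to zero. The centered state of bank $j$ is thus driven by $\alpha^j$ and by $B=W^j-\frac1N\sum_kW^k$, a Brownian motion of variance $1-1/N$ per unit of time. The equation $\alpha^j=\frac N{N+1}(-\lambda B-Q\alpha^j)$ gives
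\[
\alpha^j=(I+J/N)^{-1}\bar\alpha,\qquad\bar\alpha_t=\int_0^tu_{T-s}(t-s)\,dB_s.
\]
Choose $a$ so that $\varphi$ is supported in $\cC_{R-a}$. All these operators are causal, so we may restrict them to $L^2([0,(R-a)L^2],dt/L^2)$, where $J$ is still a contraction. The variable in the theorem is centered Gaussian, with variance
\begin{equation}\label{varN}
(1-1/N)\,\|S_N^*\phi\|^2,\qquad S_N=(I+J/N)^{-1}S,\qquad\phi(t)=\varphi(z_t).
\end{equation}

\medskip\noindent\emph{Step 2: limits of the operators.}
We embed this $L^2$ space isometrically in $L^2(\cC_R)$, as functions that are constant on each segment $I_t$, and extend $S$ and $J$ by zero on its orthogonal complement. For $z\in I_t$, the kernel of $S$ is $\Re\Pi^L_t(\zeta)$. Let $\cP$ have kernel $\Re\Pi_z(\zeta)\one_{\{z\in\cC_{R-a}\}}$. This kernel is $O(\|z-\zeta\|^{-1})$, so $\cP$ is compact. By Lemma \ref{lem:kernel}, the kernel of $S-\cP$ is at most
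\[
CL^{-\delta}\|z-\zeta\|^{-1-\delta}+C\|z-\zeta\|^{-1}\big(\one_{\{\zeta\in B_z\}}+\one_{\{\dist(\Im z,\{0,R-a\})\le1/L\}}\big).
\]
Schur's test, applied to each term, shows that $S\to\cP$ in operator norm.

Let $\chi$ be smooth with compact support in $\cC_{R-a}$, and put $\chi_L(t)=\chi(z_t)$. Then $L\chi_L'\to\partial_\theta\chi$ in $L^2$, and $\lambda\chi_L\to\chi$ by Lemma \ref{lem:liq}. From \eqref{JS} and $\|J\|\le1$ we get $J\chi\to\cP\partial_\theta\chi$. Also $J\chi\to0$ if $\chi$ vanishes on $\cC_{R-a}$. By density, $J$ converges strongly to a contraction $\mathcal J$, which acts on the $k$-th Fourier mode as $2\pi ik\cP$. Since $N\ge2$, the Neumann series shows that $(I+J/N)^{-1}$ converges strongly as well. As $\cP$ is compact, it follows that
\[
S_N\longrightarrow\cP_N:=(I+\mathcal J/N)^{-1}\cP\quad\text{in operator norm}.
\]

\medskip\noindent\emph{Step 3: identification of the limit.}
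Let $\psi=\cP_N\chi$, so that $\psi=\cP(\chi-\partial_\theta\psi/N)$ on each Fourier mode. By \eqref{modes}, the $k$-th coefficient solves
\[
\psi_k'(y)=-\Big(b\tanh b(R-y)+\frac{2\pi ik}N\Big)\psi_k(y)+\chi_k(y),\qquad\psi_k(0)=0,\qquad 0<y<R-a.
\]
Without the term $2\pi ik/N$, this is the equation for $\cP\chi$. Hence $\cP_N=\mathcal T\cP\mathcal T^{-1}$, where $\mathcal T\chi(\theta+iy)=\chi(\theta-y/N+iy)$ is unitary. The variance \eqref{varN} converges to $(1-1/N)\|\cP^*\mathcal T^{-1}\varphi\|^2$, which is the variance of $\sqrt{1-1/N}\,\langle\mathcal Th,\varphi\rangle$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the toy model of \cite{FZ}, started from equal reserves and no loans, the mean of the state does not move, and the effect of the delay is carried by the fluctuations. For a long delay and a horizon of order $\tau^2$, these fluctuations are described by a Gaussian free field. Its two coordinates are the date within the current maturity and the number of maturities elapsed. Identical banks with quadratic costs then develop a heavy-tailed distribution of average reserves, with a transition at $\sigma^2=4\pi\sqrt\e$.

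Three questions are not settled here. Theorem \ref{thm:default} excludes the last part of the horizon, where we have not proved the pointwise estimate \eqref{pointwise}. It also gives tightness of the recentered minimum rather than its limit law. Finally, for finitely many players we have obtained the field limit of the borrowing rate, but not the finer estimates that Section \ref{sec:reserves} requires.

\appendix

\section{An interior estimate}

Let $Q_\ell=[-\ell,\ell]\times(\Z\cap[-\ell,\ell])$, equipped with the product of Lebesgue measure and counting measure. Write $\nabla v(s,n)=v(s,n)-v(s,n-1)$.

\begin{Lemma}\label{lem:interior}
There are absolute constants $\ell_0$ and $C$ with the following property. Let $\ell\ge\ell_0$ be an integer, and let $v\in L^2(Q_\ell)$ satisfy
\begin{equation}\label{harm}
\partial_s^2v(s,n)+v(s,n+1)-2v(s,n)+v(s,n-1)=0,\qquad|s|,|n|<\ell.
\end{equation}
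Then $|\partial_sv|+|\nabla v|\le C\ell^{-2}\|v\|_{L^2(Q_\ell)}$ on $Q_{\ell/2}$.
\end{Lemma}

\begin{proof}
Let $g$ be a cutoff that equals one on $Q_{0.9\ell+1}$, is supported in $Q_{\ell-2}$, and has $|\partial_sg|+|\nabla g|\le C/\ell$. Multiplying \eqref{harm} by $g^2v$ and expanding as in \eqref{agmon}, we get
\[
\|\partial_sv\|_{L^2(Q_{0.9\ell})}+\|\nabla v\|_{L^2(Q_{0.9\ell})}\le C\ell^{-1}\|v\|_{L^2(Q_\ell)}.
\]
The functions $\partial_sv$ and $\nabla v$ satisfy \eqref{harm} in a smaller box. Repeating the argument gives
\[
\|\partial_s^j\nabla^kv\|_{L^2(Q_{0.6\ell})}\le C\ell^{-j-k}\|v\|_{L^2(Q_\ell)},\qquad j+k\le3.
\]
Now apply the one-dimensional inequality $\sup|w|\le C\ell^{-1}\int|w|+\int|w'|$ in $s$, its discrete version in $n$, and the Cauchy--Schwarz inequality. With norms in $L^2(Q_{0.6\ell})$, this gives
\[
\sup_{Q_{\ell/2}}|w|\le C\big(\ell^{-1}\|w\|+\|\partial_sw\|+\|\nabla w\|+\ell\,\|\partial_s\nabla w\|\big).
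\]
Taking $w=\partial_sv$ and $w=\nabla v$ proves the lemma.
\end{proof}

\end{document}
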